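\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\band}{\mathcal{B}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Opponent Indifference with Draws:\\ Rating Systems Beyond Sonas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating system is \emph{opponent indifferent} if a player's expected gain from a game is the same against every correctly rated opponent.
Bodwin and Zhang proved that this property permits only short chains of increasingly skilled players, and that a strong local version of it forces the linear skill curve of Sonas.
Their model counts a draw as half a win.
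We ask what happens when the system may set the reward for each outcome separately.
For fair, zero-sum, memoryless systems, and games whose outcome distributions vary continuously and monotonically with skill, we show the following.
\begin{itemize}
\item We characterize the win/draw/loss games that have an opponent indifferent system. There is one new family, described by a plane curve and a quadratic form.
\item In such a game, if a draw never pays more than a win or less than a loss, then a chain of $n$ steps, each with expected score at least $(1+\delta)/2$, has $\delta\le\sin(\pi/2n)$. This is sharp. Under the half-win convention the bound is $1/n$.
\item For nontrivial win/draw/loss games rated on the real line, the strong local property allows exactly three shapes of skill curve between evenly matched players: linear, sine and hyperbolic sine. All three occur with infinite skill chains.
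\item With four outcomes, unrestricted opponent indifference is compatible with infinite skill chains. The skill curve can be Elo's on the positive ratings, mixed with an arbitrarily small chance of a coin toss. If better outcomes never pay less, however, any such system must make narrow wins arbitrarily cheap relative to big ones.
\end{itemize}
\end{abstract}

\section{Introduction}

Players who can choose their opponents will tend to choose those who are good for their rating.
Bodwin and Zhang \cite{BZ} asked which rating systems remove this incentive, and called them \emph{opponent indifferent}.
They found that indifference among all opponents leaves room for only a few levels of skill.
They also found that a strong form of indifference among evenly matched opponents singles out the linear skill curve that Sonas \cite{Sonas} proposed for chess, as against the logistic curve of Elo \cite{Elo}.

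Many chess games are drawn.
A footnote in \cite{BZ} sets draws aside as inessential, since a draw can be scored as half a win.
That convention is a restriction on the system: it places the reward for a draw exactly midway between the rewards for a win and for a loss.
Neither fairness nor the zero-sum property requires this, and existing systems do not all obey it.
For example, in the ordered logit system described in \cite{HC}, the reward for a draw is the \emph{sum} of the other two.

We therefore ask: \emph{which games have opponent indifferent rating systems, if the system is free to price a draw?}
The answer changes both characterizations in \cite{BZ}, as well as the bound on the number of skill levels.
With one further outcome, there is no such bound at all.

\subsection{Our Model of Games and Rating Systems}

We keep the setting of \cite{BZ}, changing only the number of outcomes.
Each player has a hidden true rating and a public current rating, both in an open interval $I\subseteq\rr$.
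True ratings govern the outcome, and current ratings govern what the outcome is worth.

\subsubsection{Formal Model}

Number the outcomes $1,\dots,m$ from worst to best.
When one player has outcome $o$, the other has $\bar o:=m+1-o$.
We call $o$ a \emph{win}, \emph{draw} or \emph{loss} according as $o>\bar o$, $o=\bar o$ or $o<\bar o$.

\begin{definition}[Games]
A \textbf{game} consists of continuous functions $p_1,\dots,p_m:I^2\to[0,1]$ with sum $1$ and $p_o(x,y)=p_{\bar o}(y,x)$, such that each $\sum_{o\ge j}p_o(x,y)$ is weakly increasing in $x$.
Its \textbf{advantage} $A(x,y)$ is the probability of a win minus that of a loss, and its \textbf{skill curve} is $\sigma:=(1+A)/2$.
It is \textbf{nontrivial} if $A\not\equiv0$.
\end{definition}

\begin{definition}[Rating Systems]
A \textbf{rating system} for a game consists of adjustment functions $\alpha_1,\dots,\alpha_m:I^2\to\rr$, with \textbf{expected gain}
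\[
\gamma(x,x^*\mid y,y^*):=\sum_o\alpha_o(x,y)\,p_o(x^*,y^*).
\]
For all $x,y$ we require that $\alpha_o(x,y)=-\alpha_{\bar o}(y,x)$ (zero-sum), that $\gamma(x,x\mid y,y)=0$ (fairness), and that every win pays strictly more than every loss.
The system is \textbf{ordered} if $\alpha_1\le\dots\le\alpha_m$.
\end{definition}

No regularity is assumed of the adjustments.
For $m=2$ and $I=\rr$ this is exactly the model of \cite{BZ}, and the next two definitions are theirs.
For $0<P\le1/2$, a pair $(x,y)$ is \emph{$P$-close} if $|\sigma(x,y)-1/2|<P$.

\begin{definition}[Opponent Indifference]
A rating system is
\begin{itemize}
\item \textbf{opponent indifferent} if $\gamma(x,x^*\mid y,y)$ depends only on $x$ and $x^*$;
\item \textbf{$P$ opponent indifferent} if this holds when $(x,y)$ and $(x^*,y)$ are restricted to be $P$-close;
\item \textbf{strongly $P$ opponent indifferent} if, for $P$-close pairs $(x,y)$ and $(x^*,y^*)$, the gain $\gamma(x,x^*\mid y,y^*)$ depends only on $x$, $x^*$ and $y^*-y$.
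\end{itemize}
\end{definition}

\begin{definition}[Chains and Full Scale]
For $\delta>0$, a \textbf{$\delta$-chain with $n$ steps} is a sequence $r_0<\dots<r_n$ with $A(r_i,r_{i-1})\ge\delta$ for all $i$.
A game has \textbf{full scale} if it has an infinite ascending $\delta$-chain for some $\delta>0$.
\end{definition}

\subsubsection{$K$-Functions and Draw Premiums}

A \emph{game with draws} is a game with $m=3$.
We then name the outcomes $\mathsf L,\mathsf D,\mathsf W$, and write $D:=p_{\mathsf D}$.
A rating system has a \emph{$K$-function} and a \emph{draw premium},
\[
K:=\frac{\alpha_{\mathsf W}-\alpha_{\mathsf L}}2,\qquad
J:=\alpha_{\mathsf D}-\frac{\alpha_{\mathsf W}+\alpha_{\mathsf L}}2,
\]
which together determine it (Lemma \ref{lem:gain}).
Our $K$ is half of the one in \cite{BZ}.
The half-win convention is the condition $J=0$.

\subsection{The Sine Rating System}\label{sec:examples}

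Here is an example with $J\ne0$.
Let $\theta=\theta(x,y)$ be $\pi(x-y)/800$, clipped to $[-\pi/4,\pi/4]$, and set
\[
A=\frac{\sin\theta}{\sqrt2},\qquad D=\frac{\cos\theta}{\sqrt2},\qquad
(\alpha_{\mathsf L},\alpha_{\mathsf D},\alpha_{\mathsf W})=(-\cos\theta,\,-\sin\theta,\,\cos\theta).
\]
The win probability $(1-\sin(\pi/4-\theta))/2$ increases with $\theta$, the system is ordered, and the game has full scale.
If $\theta^*:=\theta(x^*,y^*)$, the expected gain is
\[
\frac{\cos\theta\sin\theta^*-\sin\theta\cos\theta^*}{\sqrt2}=\frac{\sin(\theta^*-\theta)}{\sqrt2}.
\]
When neither angle is clipped, this depends only on the errors $x^*-x$ and $y^*-y$.
So the system is strongly $\frac14$ opponent indifferent.

The skill curve is S-shaped, a lead of $200$ points gives an expected score of $0.75$, and draws are most common between equals.
Numerically, for $|x-y|\le200$ the curve stays within about $0.0015$ of the logistic curve with the same endpoints.
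For the straight line with those endpoints, the figure is about $0.009$.

There is also a hyperbolic example.
Let $\theta$ be $x-y$ clipped to $[-w,w]$, and set
\[
p_{\mathsf W}=\frac{e^{\theta}}{2\cosh w},\qquad p_{\mathsf L}=\frac{e^{-\theta}}{2\cosh w},\qquad
(\alpha_{\mathsf L},\alpha_{\mathsf D},\alpha_{\mathsf W})=(-e^{\theta},\,0,\,e^{-\theta}).
\]
The gain is $\sinh(\theta^*-\theta)/\cosh w$.
This ordered system is strongly $P$ opponent indifferent for $P=\frac12\tanh w$, and the game again has full scale.

\subsection{Our Results}

\subsubsection{Planar Games and First Main Result}

Call a game \emph{separable} if $A(x,y)=\beta(x)-\beta(y)$ for some function $\beta$.
Under the half-win convention, these are exactly the games with an opponent indifferent system \cite{BZ}.
Draw premiums add one more family.
We write $[z,w]$ for the determinant of $z,w\in\rr^2$.

\begin{definition}[Planar]
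A game with draws is \textbf{planar} if there are a continuous curve $x\mapsto z_x\in\rr^2$, a symmetric bilinear form $Q$ and a constant $c$ such that, for all $x,y$,
\begin{equation}\label{eq:planar}
A(x,y)=[z_x,z_y],\qquad E(x,y):=D(x,y)-c=Q(z_x,z_y)\ne0.
\end{equation}
\end{definition}

\begin{theorem}[First Main Result]\label{thm:class}
A game with draws has an opponent indifferent rating system if and only if it is separable or planar.
If it is planar and not separable, then the system is unique up to a positive factor, and is given by
\begin{equation}\label{eq:system}
K(x,y)=\frac{C\,E(x,y)}{E(x,x)E(y,y)},\qquad
J(x,y)=\frac{-C\,A(x,y)}{E(x,x)E(y,y)},
\end{equation}
where $C$ is a constant with the same sign as $E$.
\end{theorem}

Theorem \ref{thm:local} gives the corresponding characterization of $P$ opponent indifference, for games that are not separable on any subinterval.

\subsubsection{Skill Chains and Second Main Result}

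In a separable game, advantages add along a chain.
So a $\delta$-chain with $n$ steps has $\delta\le1/n$, and full scale is impossible; this is the impossibility theorem of \cite{BZ}.
Planar games can have longer chains, and we determine how much longer.

\begin{theorem}[Second Main Result]\label{thm:chain}
If a game with draws has an ordered opponent indifferent rating system, then every $\delta$-chain with $n\ge1$ steps satisfies
\[
\delta\le\sin\frac{\pi}{2n}.
\]
There is a single such game that has a $\delta$-chain with $n$ steps for every $n$ and every $0<\delta<\sin(\pi/2n)$.
\end{theorem}

For small $\delta$, pricing draws thus lengthens the longest possible chain by a factor tending to $\pi/2$.
At an expected score of $0.55$ per step, the limit rises from $10$ steps to $15$.

\subsubsection{Strong $P$ Opponent Indifference and Third Main Result}

Bodwin and Zhang's case for Sonas is that, when $J=0$, strong $P$ opponent indifference forces a linear skill curve on $P$-close pairs.
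The examples of Section \ref{sec:examples} show that this fails for general $J$.
They are not linear curves on a distorted rating scale, because their advantages are not additive even locally.
We prove that no other shapes occur.

\begin{theorem}[Third Main Result]\label{thm:strong}
Consider a nontrivial game with draws on $I=\rr$.
A rating system for it is strongly $P$ opponent indifferent if and only if one row of the following table holds on all $P$-close pairs $(x,y)$.
Here $d=x-y$, and $a,k,\lambda>0$, $b\ne0$ and $c$ are constants.
\[
\begin{array}{l|cccc}
 & A & D & K & J\\ \hline
\text{linear} & ad & \text{any} & k & 0\\
\text{linear, constant draw rate} & ad & c & k & \text{any}\\
\text{sine} & a\sin\lambda d & c+b\cos\lambda d & k\cos\lambda d & -(ka/b)\sin\lambda d\\
\text{hyperbolic} & a\sinh\lambda d & c+b\cosh\lambda d & k\cosh\lambda d & -(ka/b)\sinh\lambda d
\end{array}
\]
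\end{theorem}

Translation invariance of the skill curve is part of the conclusion.
The theorem says that the curve may bend, provided the draw rate varies with it in a prescribed way.

\subsubsection{Margins of Victory and Fourth Main Result}

By Theorem \ref{thm:chain}, three outcomes do not give an ordered opponent indifferent system full scale.
Four do: it is enough to distinguish big wins from narrow ones.
For an ordered system, let $\omega(x)\in(0,1]$ be the ratio of the rewards for the narrowest and the biggest win when both current ratings are $x$.

\begin{theorem}[Fourth Main Result]\label{thm:four}\leavevmode
\begin{enumerate}
\item[(a)] For each $0<\eps<1$, there is a game with four outcomes on $I=(0,\infty)$ whose skill curve is
\[
\sigma(x,y)=\frac\eps2+\frac{1-\eps}{1+e^{-(x-y)}},
\]
and which has an opponent indifferent system with $\alpha_1<\alpha_2<0<\alpha_3<\alpha_4$ everywhere.
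This game has full scale.
\item[(b)] For any game with $m$ outcomes, any ordered opponent indifferent system, and any ratings $r_0<\dots<r_n$,
\[
\sum_{i=0}^{n-1}\omega(r_i)\,A(r_{i+1},r_i)\le2(m-1).
\]
In particular, $\omega$ tends to $0$ along every infinite $\delta$-chain.
\end{enumerate}
\end{theorem}

Opponent indifference and full scale are unaffected by an increasing change of rating scale, so they can also coexist on $I=\rr$.

\subsection{Further Details on Previous Work}

\paragraph{Incentives.}
The closest work is \cite{BZ}, and we know of no earlier treatment of opponent indifference with freely priced outcomes.
As there, our results concern the expected gain from one game.
Saha, Choudhury, Pathak and Bhat \cite{Saha} use simulations to study long-run gains from opponent selection under Elo, with draws scored as half a win.
Ebtekar and Liu \cite{EL} address a different incentive, that of losing on purpose.

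\paragraph{Ratings with draws.}
The classical models of draws are those of Rao and Kupper \cite{RK} and Davidson \cite{Davidson}.
Rating systems built on them or their extensions appear in \cite{SD,Glickman,HC,Boattini}.
Some of these have nonzero draw premiums, which arise from likelihood calculations.
Corollary \ref{cor:analytic} shows that no choice of premium makes either classical model $P$ opponent indifferent.
The skill curve in Theorem \ref{thm:four}(a) is the logistic model with luck studied by Jerdee and Newman \cite{JN}.

\paragraph{Techniques.}
Payoffs of the form $[z_x,z_y]$ are known as disc games \cite{Balduzzi}.
The geometric means in the proof of Theorem \ref{thm:chain} are borrowed from a standard proof of the Blaschke--Santal\'o inequality for unconditional bodies; see \cite{FM}.
Lemma \ref{lem:LC} is a local form of the classical fact that finite-dimensional translation-invariant spaces of continuous functions consist of exponential polynomials \cite{AK}.
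We prove everything that we use.

\subsection{Open Problems and Future Directions}

\begin{enumerate}
\item The sine system ties the curvature of the skill curve to the decline of the draw rate. How well does this relation fit high-level chess?
\item Which games with four outcomes have opponent indifferent systems? What is the best bound in Theorem \ref{thm:four}(b)?
\item Theorem \ref{thm:local} excludes games that are separable on some subintervals and not on others. How can such pieces be joined?
\end{enumerate}

\section{Preliminaries}

The advantage $A$ is antisymmetric, weakly increasing in its first argument and weakly decreasing in its second.
The draw probability $D$ is symmetric.
In proofs we write $t,s$ for true ratings.

\begin{lemma}\label{lem:gain}
Rating systems for a game with draws correspond bijectively to pairs of a symmetric function $K>0$ and an antisymmetric function $J$.
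The system is ordered if and only if $|J|\le K$, and its expected gain is
\begin{equation}\label{eq:gain}
\gamma(x,t\mid y,s)=K(x,y)\big(A(t,s)-A(x,y)\big)+J(x,y)\big(D(t,s)-D(x,y)\big).
\end{equation}
\end{lemma}
\begin{proof}
With $H:=(\alpha_{\mathsf W}+\alpha_{\mathsf L})/2$, the three adjustments are $H-K$, $H+J$ and $H+K$.
The zero-sum property says that $K$ is symmetric and that $H,J$ are antisymmetric.
The gain is $H(x,y)+K(x,y)A(t,s)+J(x,y)D(t,s)$.
So fairness says that $H=-KA-JD$, and this function is antisymmetric whenever $K$ is symmetric and $J$ is antisymmetric.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $H:I^2\to\rr$ be symmetric or antisymmetric.
Suppose that all sections $H(\cdot,y)$ lie in a space $V$ with a finite basis $f=(f_1,\dots,f_r)^\top$.
Then $H(x,y)=f(x)^\top Mf(y)$ for a unique matrix $M$, which has the same symmetry as $H$.
If the sections span $V$, then $M$ is invertible.
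\end{lemma}
\begin{proof}
Write $H(x,y)=f(x)^\top g(y)$.
Since the $f_i$ are independent, there are points $x_j$ for which the vectors $f(x_j)$ form a basis of $\rr^r$.
Each coordinate of $g$ is then a linear combination of the functions $H(x_j,\cdot)=\pm H(\cdot,x_j)\in V$, so $g=Mf$.
Evaluation at the pairs $(x_i,x_j)$ gives uniqueness and symmetry.
If the sections span $V$, then the vectors $Mf(y)$ span $\rr^r$.
\end{proof}

\section{Opponent Indifference}

Throughout this section the game has three outcomes.

\subsection{Characterization of Opponent Indifference}

We first show that indifference forces $A$ to have rank two.
We then use the zero-sum property to determine $D$.

\begin{lemma}\label{lem:two}
Suppose that a nontrivial game has an opponent indifferent system, and let $U$ be the span of the sections $A(\cdot,x)$.
Then
\[
U\subseteq V_y:=\spn\{1,A(\cdot,y),D(\cdot,y)\}\quad\text{for every }y,
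\]
and $A(x,y)=[z_x,z_y]$ for a continuous curve $z$ whose two coordinates form a basis of $U$.
If $1\in U$, the game is separable.
\end{lemma}
\begin{proof}
Put $k(x):=K(x,x)>0$.
Since $J(x,x)=0$, comparing the opponents $x$ and $y$ in \eqref{eq:gain} gives
\begin{equation}\label{eq:basic}
k(x)A(t,x)=K(x,y)\big(A(t,y)-A(x,y)\big)+J(x,y)\big(D(t,y)-D(x,y)\big).
\end{equation}
Hence $U\subseteq V_y$, and $1\le\dim U\le3$.
By Lemma \ref{lem:rank}, $A$ is represented in any basis of $U$ by an invertible antisymmetric matrix.
Such a matrix has even order, so $\dim U=2$.
Rescaling the first basis element gives $A(x,y)=[z_x,z_y]$.
If $1\in U$, we may take $z_x=(\beta(x),1)$.
\end{proof}

\begin{lemma}\label{lem:suff}
For a planar game and a constant $C$ with the sign of $E$, formula \eqref{eq:system} defines an opponent indifferent system.
\end{lemma}
\begin{proof}
The function $E$ is continuous and never zero, so it has one sign, and $K>0$.
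The symmetries required by Lemma \ref{lem:gain} are clear.
For any $w\in\rr^2$, Cramer's rule gives $[w,z_y]z_x-[z_x,z_y]w=[w,z_x]z_y$.
Applying $Q(\cdot,z_y)$ yields
\begin{equation}\label{eq:cramer}
Q(z_x,z_y)[w,z_y]-[z_x,z_y]\,Q(w,z_y)=Q(z_y,z_y)[w,z_x].
\end{equation}
Since $KA+JE=0$, equation \eqref{eq:gain} and then \eqref{eq:cramer} with $w=z_t$ give
\[
\gamma(x,t\mid y,y)=K(x,y)A(t,y)+J(x,y)E(t,y)=\frac{C\,[z_t,z_x]}{Q(z_x,z_x)}.
\]
This does not depend on $y$.
\end{proof}

Call $(z,Q,c,C)$ a \emph{representation} of a game and system if \eqref{eq:planar} and \eqref{eq:system} hold and $CE>0$.
A matrix $g\in\mathrm{SL}_2(\rr)$ sends it to another representation, $(gz,\,Q(g^{-1}\cdot,g^{-1}\cdot),\,c,\,C)$.

\begin{lemma}\label{lem:nec}
An opponent indifferent system for a nonseparable game has a representation.
Any two representations differ by a unique $g\in\mathrm{SL}_2(\rr)$.
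\end{lemma}
\begin{proof}
The game is nontrivial, so Lemma \ref{lem:two} applies, and $1\notin U$.
The space $V:=U+\rr1$ therefore has dimension three, and equals $V_y$ for every $y$.
In particular all sections of $D$ lie in $V$.
By Lemma \ref{lem:rank},
\[
D(x,y)=c+\ell(z_x)+\ell(z_y)+Q(z_x,z_y)
\]
for a constant $c$, a linear form $\ell$ and a symmetric bilinear form $Q$.
We will show that $\ell=0$.

Every element of $V$ is a unique affine function of $z_t$.
Comparing linear parts in \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:linear}
k(x)[w,z_x]=K(x,y)[w,z_y]+J(x,y)\big(\ell(w)+Q(w,z_y)\big)\qquad\text{for all }w\in\rr^2.
\end{equation}
The forms $[\cdot,z_y]$ and $\ell+Q(\cdot,z_y)$ are independent, because $\dim V_y=3$.
Thus $z_y\ne0$.
The first form vanishes at $z_y$, so the second does not:
\[
N(y):=\ell(z_y)+Q(z_y,z_y)\ne0.
\]

Call a pair $(x,y)$ \emph{uneven} if $A(x,y)\ne0$.
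An uneven pair exists, and since $z$ never vanishes, every rating forms an uneven pair with one of its two members.
So a function that takes equal values on the members of each uneven pair is constant.

Taking $w=z_y$ in \eqref{eq:linear} gives $J(x,y)=-k(x)A(x,y)/N(y)$.
As $J$ is antisymmetric, $k(x)N(x)=k(y)N(y)$ on uneven pairs.
Hence $kN$ is a constant $C\ne0$, and
\[
J(x,y)=\frac{-C\,A(x,y)}{N(x)N(y)}.
\]
Now take $w=z_x$ in \eqref{eq:linear}.
For uneven pairs this gives
\[
K(x,y)=\frac{C\big(\ell(z_x)+Q(z_x,z_y)\big)}{N(x)N(y)}.
\]
As $K$ is symmetric, $x\mapsto\ell(z_x)$ is constant.
This function belongs to $U$, and $1\notin U$, so $\ell=0$.

Now $N(x)=E(x,x)$, and $J$ has the form \eqref{eq:system}.
For every pair, uneven or not, \eqref{eq:linear} determines $K(x,y)$, and by \eqref{eq:cramer} its value is the one in \eqref{eq:system}.
Since $K>0$, the function $E$ never vanishes and has the sign of $C$.

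For uniqueness, the coordinates of the curve in any representation span a space containing $U$, so they form a basis of $U$.
Two such curves thus differ by a unique linear map, whose determinant is $1$ because it preserves $A$.
Given the curve, $D$ determines $c$ and $Q$ by Lemma \ref{lem:rank}, and then $C=k(x)E(x,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
For a separable game, $K=1$ and $J=0$ give $\gamma(x,t\mid y,y)=\beta(t)-\beta(x)$.
Lemma \ref{lem:suff} handles planar games, and Lemma \ref{lem:nec} gives the converse.
The last paragraph of its proof shows that a nonseparable game determines $c$, and hence $E$.
So only $C$ is free.
\end{proof}

\subsection{Opponent Indifference vs.\ Skill Chains}

Fix a game with an ordered opponent indifferent system, and a $\delta$-chain $r_0<\dots<r_n$.
Let $\rho:=A(r_n,r_0)\in(0,1]$.
With the curve of Lemma \ref{lem:two}, write $z_{r_i}=u_iz_{r_0}+v_iz_{r_n}$.
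Then
\begin{equation}\label{eq:uv}
A(r_j,r_i)=\rho\,(u_iv_j-v_iu_j).
\end{equation}
In particular $u_i=A(r_n,r_i)/\rho$ and $v_i=A(r_i,r_0)/\rho$, and both lie in $[0,1]$.
The expression \eqref{eq:uv} is at most $1$.
The main step is to show that this remains true with a plus sign.

\begin{lemma}\label{lem:plus}
For all $i,j$ we have $\rho\,(u_iv_j+v_iu_j)\le1$.
\end{lemma}
\begin{proof}
Write $B:=u_iv_j+v_iu_j$.
Since $B\le\min(u_i+v_i,\,u_j+v_j)\le2$, we may assume that
\[
u_i+v_i>1,\qquad u_j+v_j>1,\qquad \rho>1/2.
\]
A separable game has $u_i+v_i=1$, so the game is nonseparable and Lemma \ref{lem:nec} applies.
As $E$ has one sign,
\[
|E(r_i,r_j)|=\rho\,(a\,u_iu_j+qB+b\,v_iv_j),
\]
where $a,b,q>0$ are defined by $\rho a=|E(r_0,r_0)|$, $\rho b=|E(r_n,r_n)|$ and $\rho q=|E(r_n,r_0)|$.
By \eqref{eq:system}, the ordering condition $|J|\le K$ says that $|A|\le|E|$.
Hence $q\ge1$.
We will use the inequalities $0\le D\le1-|A|$, which hold in any game with draws.

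\emph{Case 1: $E<0$.}
The upper bound on $D$ at $(r_0,r_0)$, $(r_n,r_n)$ and $(r_n,r_0)$ gives
\[
c\le1+\rho\nu,\qquad\text{where }\nu:=\min(a,b,q-1)\ge0.
\]
The lower bound at $(r_i,r_j)$ gives
\[
c\ge|E(r_i,r_j)|\ge\rho B+\rho\nu\,(u_i+v_i)(u_j+v_j)\ge\rho B+\rho\nu.
\]
Together these give $\rho B\le1$.

\emph{Case 2: $E>0$.}
The bounds on $D$ give $c+\rho a\ge0$, $c+\rho b\ge0$ and $c+\rho(q+1)\le1$.
Therefore
\[
\frac{\min(a,b)}{q+1}\ge1-\frac1{\rho(q+1)}\ge h:=1-\frac1{2\rho}\in\Big(0,\frac12\Big].
\]
The function $D+A=1-2p_{\mathsf L}$ is weakly increasing in its first argument and weakly decreasing in its second.
Comparing its values at $(r_i,r_0)$ and $(r_n,r_i)$ with its value at $(r_n,r_0)$ gives
\[
au_i+(q+1)v_i\le q+1,\qquad (q+1)u_i+bv_i\le q+1.
\]
So $(u_i,v_i)$, and likewise $(u_j,v_j)$, lies in the quadrilateral
\[
\{u,v\ge0:\ hu+v\le1,\ u+hv\le1\}.
\]
Its vertices are $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)/(1+h)$.
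The bilinear expression $B$ is maximized at a pair of vertices, so $B\le\max(1,\,2/(1+h)^2)$.
Finally, $\rho\le1$ and
\[
\frac{2\rho}{(1+h)^2}=\frac1{(1-h)(1+h)^2}=\frac1{1+h(1-h-h^2)}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
We average the chain geometrically with its reversal, setting
\[
w_i:=\big(\sqrt{\rho\,u_iv_{n-i}},\ \sqrt{\rho\,v_iu_{n-i}}\big)\qquad(0\le i\le n).
\]
These vectors lie in the first quadrant, and $|w_i|\le1$ by Lemma \ref{lem:plus}.
Fix $1\le i\le n$, and put $X:=\rho u_iv_{i-1}$ and $Y:=\rho u_{n-i+1}v_{n-i}$.
By \eqref{eq:uv}, steps $i$ and $n-i+1$ of the chain give
\[
\rho u_{i-1}v_i\ge X+\delta,\qquad \rho u_{n-i}v_{n-i+1}\ge Y+\delta.
\]
Using Cauchy--Schwarz for the last inequality,
\[
[w_{i-1},w_i]\ge\sqrt{(X+\delta)(Y+\delta)}-\sqrt{XY}\ge\delta.
\]
So the $w_i$ are nonzero, and their polar angle increases by at least $\arcsin\delta$ at each step.
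The total increase is at most $\pi/2$, which proves the bound.

For sharpness, let $I=\rr$ and $\theta_x:=\arctan e^x\in(0,\pi/2)$, and set
\[
p_{\mathsf W}(x,y)=\sin\theta_x\cos\theta_y,\qquad
p_{\mathsf L}(x,y)=\cos\theta_x\sin\theta_y,\qquad
D(x,y)=1-\sin(\theta_x+\theta_y).
\]
This is a game, since $p_{\mathsf W}$ increases and $p_{\mathsf L}$ decreases in $x$.
The adjustments $(\alpha_{\mathsf L},\alpha_{\mathsf D},\alpha_{\mathsf W})=(-1/p_{\mathsf L},\,0,\,1/p_{\mathsf W})$ are zero-sum and ordered, and
\[
\gamma(x,t\mid y,y)=\frac{\sin\theta_t}{\sin\theta_x}-\frac{\cos\theta_t}{\cos\theta_x}.
\]
Thus they are fair and opponent indifferent.
As $A(x,y)=\sin(\theta_x-\theta_y)$, a $\delta$-chain with $n$ steps exists whenever $n\arcsin\delta<\pi/2$.
\end{proof}

\section{$P$ Opponent Indifference}

\subsection{Characterization of $P$ Opponent Indifference}

Call an open subinterval of $I$ \emph{short} if all pairs in it are $P$-close.
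By continuity and monotonicity, every $P$-close pair lies in a short interval.
A $P$ opponent indifferent system restricts to an opponent indifferent system on each short interval.

\begin{theorem}\label{thm:local}
Suppose that a game with draws is not separable on any nonempty open subinterval.
A rating system for it is $P$ opponent indifferent if and only if there is a single tuple $(z,Q,c,C)$, with $z$ continuous on all of $I$, such that \eqref{eq:planar}, \eqref{eq:system} and $CE>0$ hold on all $P$-close pairs.
\end{theorem}
\begin{proof}
($\longleftarrow$) The computation in Lemma \ref{lem:suff} uses these formulas only at $(x,y)$, at $(t,y)$ and on the diagonal.

($\longrightarrow$) Choose an increasing sequence $(a_j)_{j\in\mathbb Z}$ that tends to the two ends of $I$ and whose consecutive terms are $P$-close.
This is possible by uniform continuity on compact sets.
Slightly enlarge each $[a_j,a_{j+1}]$ to a short interval $I_j$, so that only consecutive intervals meet.

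By Lemma \ref{lem:nec}, each $I_j$ has a representation, and on each overlap the two representations differ by an element of $\mathrm{SL}_2(\rr)$.
Working outward from $I_0$, transform each one to agree with its predecessor.
This defines a tuple $(z,Q,c,C)$ that is a representation near every point.

Let $I'$ be any short interval, and take a representation on $I'$.
Near each point of $I'$, it differs from our tuple by a unique $g\in\mathrm{SL}_2(\rr)$.
Uniqueness makes $g$ locally constant, and hence constant on $I'$.
So our tuple is a representation on all of $I'$.
\end{proof}

\begin{corollary}\label{cor:analytic}
If a game with draws has full scale and its skill curve is real analytic on $I^2$, then it has no $P$ opponent indifferent system for any $P$.
\end{corollary}
\begin{proof}
Suppose that it has one.
On a short interval, either $A=0$ or $A(x,y)=[z_x,z_y]$ by Lemma \ref{lem:two}.
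In both cases the Pl\"ucker identity
\[
A(a,b)A(x,y)=A(a,x)A(b,y)-A(a,y)A(b,x)
\]
holds there, and by analyticity it holds on all of $I$.
Along an infinite $\delta$-chain, take $(a,b,x,y)=(r_1,r_0,r_{i+1},r_i)$.
The left side is at least $\delta^2$.
The right side tends to $0$, since the bounded monotone sequences $A(a,r_i)$ and $A(b,r_i)$ converge.
\end{proof}

This covers the Rao--Kupper and Davidson models with constant draw parameter, and also the logistic skill curve on $\rr$ with any draw probabilities.

\subsection{Characterization of Strong $P$ Opponent Indifference}

Let $I=\rr$, and let $\band\subseteq\rr^2$ be the set of $P$-close pairs.
It is open and symmetric.
It is also connected, since by monotonicity each of its points is joined to the diagonal by a horizontal segment in $\band$.
The next lemma holds for any number of outcomes, and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:LC}
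For a strongly $P$ opponent indifferent system on $I=\rr$, there is a real analytic function $\Gamma:\rr^2\to\rr$ such that
\[
\gamma(x,t\mid y,s)=\Gamma(t-x,\,s-y)\qquad\text{for all }(x,y),(t,s)\in\band.
\]
Every partial derivative of $\Gamma$, of any order, agrees on $\band$ with a linear combination of $p_1,\dots,p_m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Let $(S,R)$ stand for one of the pairs of functions $(d,1)$, $(\sin\lambda d,\cos\lambda d)$ and $(\sinh\lambda d,\cosh\lambda d)$.
Each satisfies
\begin{equation}\label{eq:add}
S(d'-d)=S(d')R(d)-R(d')S(d).
\end{equation}

($\longleftarrow$) In every row of the table, \eqref{eq:gain} and \eqref{eq:add} give $\gamma(x,t\mid y,s)=ka\,S\big((t-x)-(s-y)\big)$ on $P$-close pairs.

($\longrightarrow$) Let $k:=K(0,0)$.
Setting $x=y=0$ in Lemma \ref{lem:LC} and \eqref{eq:gain} shows that $\Gamma=kA$ on $\band$.
View $\Gamma(t,s)$ as a function of $d=t-s$ and $\tau=(t+s)/2$.
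By analyticity it is odd in $d$ everywhere, and so are $\partial_\tau\Gamma$ and $\partial_d^2\Gamma$.
On $\band$ these two derivatives lie in $\spn\{1,A,D\}$, whose odd elements are the multiples of $A$.
Hence there are real constants $\mu,\kappa$ with
\[
\partial_\tau\Gamma=\mu\Gamma,\qquad\partial_d^2\Gamma=\kappa\Gamma,
\]
first on $\band$ and then on $\rr^2$.
It follows that $\Gamma=ka\,e^{\mu\tau}S(d)$ for a constant $a$, with $S$ determined by $\kappa$.

By nontriviality and continuity, $A$ is nonzero somewhere on $\band$.
So $a\ne0$, and monotonicity gives $a>0$.
The derivative $\partial_d\Gamma$ is a combination of probabilities on $\band$, so it is bounded on the diagonal.
There it equals $ka\,S'(0)e^{\mu\tau}$, which forces $\mu=0$.
Thus $A=aS(d)$ on $\band$.

Now fix $(x,y)\in\band$, let $(t,s)$ range over $\band$, and write $d=x-y$ and $d'=t-s$.
By Lemma \ref{lem:LC}, \eqref{eq:gain} and \eqref{eq:add},
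\[
K(x,y)\,aS(d')+J(x,y)D(t,s)+\text{const}=ka\big(S(d')R(d)-R(d')S(d)\big).
\]
The parts that are antisymmetric in $(t,s)$ give $K(x,y)=kR(d)$.
The symmetric parts show that
\[
J(x,y)D(t,s)+ka\,S(d)R(d')
\]
does not depend on $(t,s)$.
If $R=1$, then either $J=0$ on $\band$ or $D$ is constant on $\band$, and these are the first two rows.
Otherwise $R(d')$ is not constant on $\band$.
Choosing $(x,y)$ with $S(d)\ne0$ then shows that $D(t,s)=c+bR(d')$ with $b\ne0$.
Substituting this back gives $J(x,y)=-(ka/b)S(d)$ for every $(x,y)\in\band$.
\end{proof}

\section{Opponent Indifference with More Outcomes}

\subsection{Full Scale with Four Outcomes}

\begin{proof}[Proof of Theorem \ref{thm:four}(a)]
Let $M:=6/\eps$.
For true ratings $t,s$ and current ratings $x,y$, put
\[
(u,v,\xi,\eta):=\tfrac12\,(e^{-t},e^{-s},e^{-x},e^{-y})\in(0,\tfrac12)^4.
\]
Define
\[
A:=(1-\eps)\frac{v-u}{u+v},\qquad F:=3-(1-\eps)\frac{u^2+v^2}{u+v},\qquad G:=(v-u)F-uvA,
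\]
and let the outcome probabilities be
\[
p_4:=\frac{F+G}{2M},\qquad p_3:=\frac{1+A}2-p_4,\qquad p_2:=\frac{1-A}2-p_1,\qquad p_1:=\frac{F-G}{2M}.
\]

We first check that this is a game.
The $p_o$ sum to $1$.
They have the required symmetry because $F$ is symmetric and $A,G$ are antisymmetric.
We have $5/2\le F\le3$ and $|G|\le F/2+1/4<F$.
Therefore
\[
0<p_1,p_4<\frac3M=\frac\eps2\le\frac{1\pm A}2,
\]
and all four probabilities are positive.
For monotonicity, we compute
\[
\partial_uA=-\frac{2(1-\eps)v}{(u+v)^2}<0,\qquad
|\partial_uF|\le\Big|1-\frac{2v^2}{(u+v)^2}\Big|\le1,\qquad
|\partial_u(uvA)|\le v+\frac{2uv^2}{(u+v)^2}\le\frac34.
\]
It follows that $\partial_uG\le-\frac52+\frac12+\frac34<-1$.
So $p_4$, $p_3+p_4$ and $1-p_1$ all decrease in $u$, and hence increase in $t$.
The advantage of the game is $A$, which gives the stated skill curve.
The ratings $1,2,3,\dots$ form an infinite $\delta$-chain with $\delta=(1-\eps)\tanh\frac12$.

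Let the adjustments be
\[
\alpha_4:=\xi\eta+M(1+\xi-\eta),\qquad\alpha_3:=\xi\eta,\qquad\alpha_2:=-\xi\eta,\qquad\alpha_1:=-\xi\eta-M(1+\eta-\xi).
\]
They are zero-sum and satisfy the stated strict inequalities.
The expected gain is $\xi\eta A+G+(\xi-\eta)F$.
Against a correctly rated opponent we have $\eta=v$, and the gain becomes
\[
(\xi-u)(vA+F)=(\xi-u)\Big(3+(1-\eps)\frac{v^2-uv-u^2-v^2}{u+v}\Big)=(\xi-u)\big(3-(1-\eps)u\big).
\]
This does not depend on $v$, and it vanishes when $\xi=u$.
So the system is opponent indifferent and fair.
\end{proof}

\subsection{The Price of Full Scale}

\begin{proof}[Proof of Theorem \ref{thm:four}(b)]
For $0\le i<n$, define
\[
c_{i,o}:=\frac{\alpha_o(r_i,r_i)}{\alpha_m(r_i,r_i)},\qquad
f_i(t):=\frac{\gamma(r_i,t\mid r_i,r_i)}{\alpha_m(r_i,r_i)}=\sum_oc_{i,o}\,p_o(t,r_i).
\]
The coefficients $c_{i,o}$ are weakly increasing in $o$, lie in $[-1,1]$, and satisfy $c_{i,\bar o}=-c_{i,o}$.
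They remain weakly increasing if we subtract $\omega(r_i)$ from each win and add it to each loss.
By monotonicity of the game, both $f_i$ and $f_i-\omega(r_i)A(\cdot,r_i)$ are weakly increasing.

Consider the $n\times n$ matrix $T_{ij}:=f_i(r_{j+1})-f_i(r_j)$.
Its entries are nonnegative and its row sums are at most $2$, so its eigenvalues have modulus at most $2$.
Its diagonal entries satisfy $T_{ii}\ge\omega(r_i)A(r_{i+1},r_i)$.

By opponent indifference, we may compute every $f_i$ against the single opponent $r_0$.
So all the $f_i$ lie in the span of the $m$ functions $p_o(\cdot,r_0)$.
This span contains the constants, which differencing sends to zero.
Hence $T$ has rank at most $m-1$, and its trace is at most $2(m-1)$.
\end{proof}

\appendix

\section{Extra Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:LC}]
For $X=(x,y)$ and $T=(t,s)$ in $\band$, write $G_X(T):=\gamma(x,t\mid y,s)$.
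Strong indifference says that this value is unchanged when $y$ and $s$ are shifted equally, provided both pairs stay in $\band$.
The zero-sum property gives $\gamma(x,t\mid y,s)=-\gamma(y,s\mid x,t)$, so the same holds for $x$ and $t$.
Shifting one coordinate at a time, we find that for each $X\in\band$ and each compact $L\subset\band$,
\begin{equation}\label{eq:shift}
G_X(T+h)=G_{X-h}(T)\qquad\text{for all $T\in L$ and all sufficiently small $h\in\rr^2$.}
\end{equation}

Let $V$ be the span of the functions $G_X$ on $\band$.
It lies in the span of the $p_o$.
If $V=0$, take $\Gamma=0$.
Otherwise choose a basis $f=(G_{X_1},\dots,G_{X_r})^\top$, and points $T_1,\dots,T_r$ such that the matrix $\Phi(h)$ with columns $f(T_j+h)$ is invertible at $h=0$.
Put $M(h):=\Phi(h)\Phi(0)^{-1}$.
This is continuous near $0$, and $M(0)$ is the identity.

Let $L\subset\band$ be compact and contain the $T_j$.
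For small $h$, equation \eqref{eq:shift} shows that $f(\cdot+h)$ agrees on $L$ with a matrix times $f$.
Evaluating at the $T_j$ identifies the matrix:
\begin{equation}\label{eq:M}
f(T+h)=M(h)f(T)\qquad(T\in L).
\end{equation}
Integrate \eqref{eq:M} against a smooth probability density $\phi(h)$ supported close enough to $0$ that $\int\phi M$ is invertible.
The left side becomes a smooth function of $T$, so $f$ is smooth in the interior of $L$.
As $L$ was arbitrary, $f$ is smooth on $\band$, and then $M$ is smooth near $0$.

Differentiating \eqref{eq:M} at $h=0$ gives $\partial_tf=M_1f$ and $\partial_sf=M_2f$ on $\band$, for constant matrices $M_1,M_2$.
They commute, because mixed partial derivatives agree and the vectors $f(T_j)$ span $\rr^r$.
So $\exp(-tM_1-sM_2)f(t,s)$ has zero gradient on the connected set $\band$, and
\[
f(t,s)=\exp(tM_1+sM_2)f(0,0).
\]
Thus $V$ is closed under differentiation, and each of its elements has a unique real analytic extension to $\rr^2$.

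Take $L$ with nonempty interior.
By analyticity, the extensions then satisfy \eqref{eq:shift} for all $T\in\rr^2$.
This says that the function $Z\mapsto G_X(X+Z)$ is locally constant in $X$.
It is therefore the same for all $X\in\band$, and we may take $\Gamma:=G_{(0,0)}$.
\end{proof}

\end{document}
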